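\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eop}{\hfill$\blacksquare$}

\title{On Global, Model-free Regulation of a Class of Non-uniformly Observable Planar Systems via Hybrid and Smooth Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the system $\dot x=y$, $\dot y=-f(x)y+u$, where $y$ is measured without noise and $f$ is an unknown continuous function having the sign of $x$. This class is unobservable at the origin. It contains an antilock-braking model for which Maghenem, Pasillas-L\'epine, Lor\'ia and Aguado-Rojas obtained semiglobal convergence, with known parameters and without a rate. We give two controllers, neither of which depends on $f$. The first is hybrid and reads only the sign of $y$. Under a growth condition, which the braking model satisfies, it drives every initial state to the origin at a prescribed exponential rate, with an explicit overshoot bound and a dwell time. The growth condition is necessary for global regulation from that sign. The second controller is polynomial and time-invariant, and needs no growth condition. It renders the origin of the closed loop uniformly globally stable, and it drives every plant state to zero provided that an internal oscillator is not started at rest. This answers the question of smooth output feedback raised by those authors.
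\end{abstract}

\section{Introduction}

In some output-feedback problems, ``the system tends to be less observable as it approaches the target'' \cite{BGSS}. The controller must then keep the plant moving in order to learn where it is, and still bring it to rest. General results on non-uniformly observable systems avoid the worst form of this conflict. They assume that the target is observable \cite{BS,ABGSS}, or at least that null input and output reveal that the state is at the target \cite{Coron}. Both assumptions fail for
\begin{subequations}\label{abs}
\begin{align}
\dot z_1&=-az_1z_2+u,\\
\dot z_2&=(cz_2+d)z_1,\qquad y=z_1,
\end{align}
\end{subequations}
with $a,c,d>0$. This system models a braking wheel \cite{Hoang}. The unmeasured state $z_2$ is the slope of the tire's friction curve, and it vanishes where the braking force is largest. No input changes the sign of $cz_2+d$, so the state space is the half-plane $\{z_2>-d/c\}$, to which the word \emph{global} refers.

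The closest result to ours is that of Maghenem, Pasillas-L\'epine, Lor\'ia and Aguado-Rojas \cite[Theorem 1]{MPLA}; see also the journal version \cite{MPLA24}. Their hybrid controller uses the values of $a$, $c$, $d$, a switched observer, and a reference whose amplitude is halved from one cycle to the next. The theorem in \cite{MPLA} states that, for each ball of initial conditions, there is a gain such that: (i) the state and the estimation error converge to zero; (ii) they are bounded by $\kappa(|z_o|+\delta)$, with $\kappa\in\mathcal K$, if the initial estimation error is at most $\delta$ and $\delta$ is small; and (iii) the closed loop is well posed and uniformly non-Zeno. No rate is given for the state. The extension to other plants and the design of a smooth observer-based controller are left there as open problems.

In the coordinates $x:=c^{-1}\ln(1+cz_2/d)$ and $y=z_1$, system \eqref{abs} reads
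\begin{equation}\label{plant}
\dot x=y,\qquad \dot y=-f(x)y+u,\qquad (x,y)\in\mathbb R^2,
\end{equation}
with $f(x)=\frac{ad}{c}(e^{cx}-1)$. We treat \eqref{plant} for an \emph{unknown} continuous $f$ that has the sign of $x$, with noise-free measurements. Our contribution is twofold.

First, we give a hybrid controller that needs no model, no bound on the initial state, and only the \emph{sign} of $y$. It achieves global convergence at any prescribed exponential rate, and its overshoot bound involves no initial estimate. It works under a growth condition on $f$, satisfied by \eqref{abs}, without which no sign-based controller is global, even one designed for the plant at hand (Theorem \ref{thm1}). If the input is bounded and a lower bound on $f$ is known, a variant attracts every state that can be steered to the origin at all (Proposition \ref{prop:sat}).

Second, we give a polynomial, time-invariant, observer-based controller with four states. With no growth condition, it yields uniform global stability, and convergence of the plant's state whenever two of the controller's states are not both initially zero (Theorem \ref{thm2}). Some exception of this kind is unavoidable.

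Unknown road conditions have been addressed before, with other conclusions. The observers of \cite{Hoang} allow for them under a dwell-time condition on the output. The threshold-based algorithms of \cite{PL} produce limit cycles. Extremum seeking has been applied to braking from \cite{Drakunov} to \cite{RO}; the latter measures the slip and proves confinement near the optimum under hypotheses on the closed-loop signals. Exact exponential extremum seeking is obtained in \cite{YDK}, for a measured cost and a plant for which a stabilizing feedback is available. Here $x$ is not measured, and the equilibria with $x<0$ are unstable.

Several of our ingredients are borrowed. First integrals of the wheel dynamics are used in \cite{PL}. Reversing and shortening the step after a failure is the rule of direct search \cite{HJ}, which has been implemented by hybrid controllers that measure the cost \cite{MST,MSM}. Cycles of halved amplitude appear in \cite{MPLA}. The smooth design uses an output-dependent shift of the observer's state \cite{AKO}, nonlinear damping \cite{KKK}, and an adaptive gain \cite{WB}.

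\section{Estimation without a Model}\label{sec:obs}

The following hypothesis stands throughout the paper.

\begin{assumption}\label{ass1}
The function $f:\mathbb R\to\mathbb R$ is continuous and $xf(x)>0$ for all $x\neq0$.
\end{assumption}

Then $F(x):=\int_0^xf(\sigma)d\sigma$ is nonnegative, strictly decreasing on $\mathbb R_{\le0}$, and strictly increasing on $\mathbb R_{\ge0}$. With $v:=y+F(x)$, the plant becomes
\begin{equation}\label{lienard}
\dot x=v-F(x),\qquad \dot v=u.
\end{equation}
Since $F$ is $C^1$, solutions are unique for each locally integrable input. We write $I(x)$ for the segment joining $0$ and $x$, and the subscript $o$ denotes initial values.

We extract information on $x$ in two ways. The first follows from \eqref{lienard}:
\begin{equation}\label{balance}
y(t_a)=y(t_b)=0\quad\Longrightarrow\quad F(x(t_b))-F(x(t_a))=\int_{t_a}^{t_b}u(t)\,dt .
\end{equation}
Hence, a controller that knows its own input and the zeros of $y$ can tell whether $F$ has decreased.

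The second uses the value of $y$. Consider the reduced-order observer
\begin{equation}\label{obs}
\dot w=(1+q^2+u)\,y,\qquad q:=w-\tfrac12y^2,\qquad \hat x:=\arctan q .
\end{equation}
The input cancels in $\dot q=\dot w-y\dot y$. With $\tilde x:=x-\hat x$, we obtain
\begin{equation}\label{err}
\dot q=(1+q^2)y+f(x)y^2,\qquad \dot{\tilde x}=-\frac{y^2}{1+q^2}\,f(\tilde x+\hat x).
\end{equation}

\begin{lemma}\label{lem1}
Consider a solution to \eqref{plant} and \eqref{obs} on $[0,t_f)$, for any input.
\begin{itemize}
\item[(a)] If $|\hat x|\le\varepsilon$ on $[0,t_f)$, then $\dist(x,I(x_o))\le2\varepsilon$ on $[0,t_f)$. In particular, $\dist(x,I(x_o))\le\pi$ always holds.
\item[(b)] If $t_f=\infty$, $q\to0$, and $\int_0^\infty y^2dt=\infty$, then $\tilde x\to0$ and $x\to0$.
\end{itemize}
\end{lemma}

\begin{remark}
The proof is in Appendix \ref{app1}. Item (a) bounds the unknown term $f(x)$ before any control law is chosen, which is why the smooth design needs no growth condition. By (b), the estimate converges when the controller regulates $\hat x$ while $y$ is not square integrable. We do not claim that it converges for arbitrary inputs.
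\end{remark}

\section{Hybrid and Smooth Control Algorithms}\label{sec:algo}

\subsection{The hybrid algorithm}

Fix any $T>0$, $k>0$, and $\delta>0$. The controller has a timer $\tau\ge0$, an amplitude $\rho\ge0$, and a direction $s\in\{-1,1\}$. It applies a succession of \emph{pulses}. Each one starts with $\tau=0$, keeps $\rho$ and $s$ constant, and obeys
\begin{equation}\label{pulse}
u=s\big[\rho\,(T-\tau)-k\beta(\tau)\big],\quad \dot\tau=1+\beta(\tau),\quad \beta(\tau):=\big(\max\{0,\tau/T-3\}\big)^2 .
\end{equation}
The pulse pushes in the direction $s$ during $T$ units of time and then brakes. It ends when $y$ returns to zero, that is, when the plant is at rest. The term $\beta$ acts only if this has not happened by $\tau=3T$.

With $t$ counted from the start of the pulse, we have $\tau=t$ for $t\le3T$, and $\tau=3T+T\tan(t/T-3)$ for $3T\le t<T_*:=(3+\pi/2)T$. We shall see that the pulse ends before $T_*$. The function $P(t):=s\int_0^tu$ satisfies
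\begin{equation}\label{P}
P(t)=\rho\,p(t)\ \text{ on }[0,3T],\qquad P(t)\le\tfrac12\rho T^2-k(\tau-t)\ \text{ on }[0,T_*),
\end{equation}
where $p(t):=t(2T-t)/2$. If $\rho>0$, then $P$ decreases after $T$, so for $t>0$ it has the sign of $2T-\tau$. By \eqref{balance}, at the end of a pulse that takes the plant from rest at $x_a$ to rest at $x_b$,
\begin{equation}\label{test}
\operatorname{sign}\big(F(x_b)-F(x_a)\big)=\operatorname{sign}\big(s\,(2T-\tau)\big).
\end{equation}
Accordingly, if $s(2T-\tau)<0$, the pulse is \emph{repeated}. If $s(2T-\tau)>0$, it is \emph{reversed}, meaning that $(\rho,s)$ is replaced with $(\rho/2,-s)$. Either choice is allowed if $\tau=2T$.

\medskip
\noindent\textit{\underline{Initialization step}:} Apply one pulse, with
\begin{equation}\label{init}
\tau_o=0,\qquad \rho_o=\delta,\qquad s_oy_o\ge0 .
\end{equation}
Its role is to bring the plant to rest, at a point $x_1$. The decision taken at its end is immaterial.

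\medskip
\noindent\textit{\underline{First cycle}:} From $x_1$, pulses of amplitude $\rho_1\in\{\delta,\delta/2\}$ and direction $s_1$ are applied until a reversal occurs, at a point $x_2$.

\medskip
\noindent\textit{\underline{$i$th cycle}:} From $x_i$, pulses of amplitude $\rho_i=\rho_{i-1}/2$ and direction $s_i=-s_{i-1}$ are applied until a reversal occurs, at a point $x_{i+1}$.

\medskip
A controller that reads only the sign of $y$ cannot know how fast the plant is moving. We therefore need to exclude finite escape times.

\begin{assumption}\label{ass2}
The function $\displaystyle\psi(x):=\int_{\min\{x,0\}}^0\frac{d\sigma}{1+F(\sigma)}$ tends to $+\infty$ as $x\to-\infty$.
\end{assumption}

This holds if $f\ge-L$ for some $L$, because then $F(x)\le L|x|$ for $x\le0$. For \eqref{abs}, one may take $L=ad/c$.

\subsection{The smooth algorithm}

Let $E:=\frac12(y^2+q^2)$. We complete the observer \eqref{obs} with
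\begin{subequations}\label{smooth}
\begin{align}
u&=-(1+q^2)\,q-(1+g+q^2)\,y+r_1,\\
\dot g&=Ey^2,\qquad \dot r_1=r_2-Er_1,\qquad \dot r_2=-r_1-Er_2 .
\end{align}
\end{subequations}
The controller's state is $\xi:=(w,g,r_1,r_2)$. The estimate $\hat x$ enters only through $q=\tan\hat x$, so the controller is polynomial in $(y,\xi)$. The oscillator $r:=(r_1,r_2)$ supplies the excitation. It is damped only by the response $E$ that it provokes, so it cannot die out before the plant has been excited enough.

\section{Main Statements}\label{sec:main}

In the framework of \cite{GST}, the plant under the hybrid algorithm is the system
\begin{equation}\label{H}
\mathcal H:\ \left\{\begin{array}{ll}\dot X=\mathcal F(X)& X\in C\\ X^+\in G(X)& X\in D,\end{array}\right.
\end{equation}
with state $X:=(x,y,\tau,\rho,s)\in\mathbb R^2\times\mathbb R_{\ge0}^2\times\{-1,1\}$. The flow map $\mathcal F$ is given by \eqref{plant}, \eqref{pulse}, and $\dot\rho=\dot s=0$. The remaining data are
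\begin{align*}
C&:=\{X:\tau\le T\ \text{ or }\ sy\ge0\},\qquad D:=\{X:\tau\ge T\ \text{ and }\ sy\le0\},\\
G(X)&:=\{(x,y,0,\rho,s): s(2T-\tau)\le0\}\cup\{(x,y,0,\rho/2,-s):s(2T-\tau)\ge0\}.
\end{align*}

\begin{theorem}\label{thm1}
Let Assumptions \ref{ass1} and \ref{ass2} hold and fix any $T,k,\delta>0$. For each $R>0$ there exist $K,L\ge0$ such that every maximal solution to $\mathcal H$ with $|(x_o,y_o)|\le R$, initialized as in \eqref{init}, has the following properties.
\begin{itemize}
\item[(i)] For all $(t,j)$ in its domain,
\[
|x(t,j)|+|y(t,j)|+|u(t,j)|\le K\,e^{-t/(20T)} .
\]
\item[(ii)] With $M_o:=|y_o|+\frac12\delta T^2$, for all $(t,j)$ in its domain,
\[
|y(t,j)|\le e^{5LT}M_o,\qquad \dist\big(x(t,j),I(x_o)\big)\le15\,Te^{5LT}M_o .
\]
The constant $L$ is nondecreasing in $R$ and $\delta$. If $f$ is bounded below, one may take $L=-\inf f$.
\item[(iii)] It is complete and bounded, and each of its flow intervals has length between $T$ and $5T$. Moreover, $\mathcal H$ is well posed.
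\end{itemize}
Conversely, let Assumption \ref{ass1} hold and Assumption \ref{ass2} fail.
\begin{itemize}
\item[(iv)] No causal controller that has access only to $\operatorname{sign}y$, and generates locally integrable inputs, makes all solutions exist for all $t\ge0$ from all $(x_o,y_o)$, even if it is designed with knowledge of $f$. \hfill$\square$
\end{itemize}
\end{theorem}

Items (i)--(iii) are the counterparts of the three items of \cite[Theorem 1]{MPLA}. The radius $R$ and the function $f$ affect $K$ and $L$, but they affect neither the controller nor the rate. In particular, the rate is the same when $F$ has an arbitrarily flat minimum.

\begin{theorem}\label{thm2}
Under Assumption \ref{ass1}, the solutions to the closed-loop system \eqref{plant}, \eqref{obs}, \eqref{smooth} are unique and complete, and the following hold.
\begin{itemize}
\item[(i)] There exists $\kappa\in\mathcal K$ such that every solution satisfies
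\[
\sup_{t\ge0}|(x,y,\xi)(t)|\le\kappa\big(|(x_o,y_o,\xi_o)|\big).
\]
\item[(ii)] If $r_o\neq0$, then $(x,y,\tilde x,u,w,r)\to0$ and $g$ converges.
\item[(iii)] If, in addition, $g_o\ge0$ and $\mu:=f'(0)$ exists and is positive, then $|x(t)|+|y(t)|=O(t^{-\nu})$ for every $\nu\in(0,\frac12]$ with $\nu<\mu/2$. \hfill$\square$
\end{itemize}
\end{theorem}

\begin{remark}\label{rmk:detect}
The term in $\delta$ in Theorem \ref{thm1}(ii) and the exclusion of some controller states in Theorem \ref{thm2}(ii) cannot be avoided. If an output feedback admits the solution $(x,y)\equiv0$, then $u\equiv0$ along it. The same controller trajectory is then compatible with $(x,y)\equiv(x_o,0)$ for every $x_o$, so attractivity fails. This is the known necessity of $0$-detectability \cite[Theorem 2.5]{BGSS}. In particular, Theorem \ref{thm1}(i) asserts exponential convergence, and not exponential stability in the sense of Lyapunov.
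\end{remark}

Two complements are proved in the Appendix. The first one gives the largest possible domain of attraction under an input bound.

\begin{proposition}\label{prop:sat}
Let Assumption \ref{ass1} hold with $f\ge-L$, let $U>0$, and let $0<2\delta T\le e^{-5LT}\min\{k,U\}$. In \eqref{pulse}, saturate $u$ at $\pm U$ and set $\dot\tau=1$. In \eqref{init}, replace $\tau_o=0$ with any $\tau_o$ such that $k\beta(\tau_o)\ge U$. Then $|x|+|y|=O(e^{-t/(20T)})$ from every initial state that some measurable input with $|u|\le U$ steers asymptotically to the origin.
\end{proposition}

The second one shows that a smooth time-invariant loop whose whole state converges cannot do so exponentially from an interior point of the set on which regulation succeeds.

\begin{proposition}\label{prop:noexp}
Let $f$ be $C^1$ and consider any controller $\dot\xi=\phi_1(\xi,y)$, $u=\phi_2(\xi,y)$, with $\xi\in\mathbb R^n$ and $\phi_1,\phi_2$ of class $C^1$. Suppose that a closed-loop solution $(x,y,\xi)$ converges exponentially to a point $(0,0,\xi^*)$. Then its initial condition is a limit of initial conditions from which $x$ converges to a nonzero value.
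\end{proposition}

\subsection*{Proof of Theorem \ref{thm1}}

We rely on two lemmata, proved in the Appendix. The first describes a single pulse.

\begin{lemma}\label{lem2}
Under Assumptions \ref{ass1} and \ref{ass2}, consider a pulse with $\rho>0$ that starts at $t=0$ from $(x_a,y_a)$, with $sy_a\ge0$. Let $M:=|y_a|+\frac12\rho T^2$.
\begin{itemize}
\item[(a)] The solution flows until a time $\theta\in(T,5T)$, at which it must jump. We have $sy>0$ on $(0,\theta)$ and $y(\theta)=0$. On $[0,\theta]$,
\[
\psi(x)\le\psi(x_a)+5T(1+M),\qquad \tau\le5T+\big(M+|F(x)-F(x_a)|\big)/k .
\]
\item[(b)] If $f(x)\ge-L$ along the pulse, with $L\ge0$, then $|y|\le e^{5LT}M$, and the displacement $h:=|x(\theta)-x_a|$ is at most $5Te^{5LT}M$.
\item[(c)] If $y_a=0$ and $|f(x)|\le m$ along the pulse, then $h\ge\frac13e^{-mT}\rho T^3$. If also $mT\le1/100$, then
\[
|\theta-2T|\le T/30,\qquad 0.6\,\rho T^3\le h\le0.72\,\rho T^3 .
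\]
\end{itemize}
\end{lemma}

The second describes the cycles. Let $h_i$ be the largest displacement of a pulse of the $i$th cycle.

\begin{lemma}\label{lem3}
Under Assumptions \ref{ass1} and \ref{ass2}, every maximal solution initialized as in \eqref{init} satisfies the following.
\begin{itemize}
\item[(a)] If $|f|\le m$ on $I(x_i)$, the $i$th cycle has at most $2+3e^{mT}|x_i|/(\rho_iT^3)$ pulses. A pulse of this cycle that starts in $\{s_ix\ge0\}$ is its last one, and
\begin{equation}\label{turn}
0<s_ix_{i+1}\le\max\{0,s_ix_i\}+2h_i .
\end{equation}
In particular, $s_ix_i<0$ and $|x_{i+1}|\le2h_i$ for all $i\ge2$.
\item[(b)] Along the whole solution, $\psi(x)\le\psi(x_o)+15T(1+M_o)$.
\end{itemize}
\end{lemma}

We begin with item (ii), on which the next two items depend.

\medskip
\noindent\underline{\textit{Proof of item (ii):}} By Assumption \ref{ass2}, there is $\underline x<0$ such that
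\[
\psi(\underline x)=\psi(-R)+15T\big(1+R+\tfrac12\delta T^2\big).
\]
Lemma \ref{lem3}(b) gives $x\ge\underline x$. Hence $f(x)\ge-L$ along the solution, with $L:=\max_{[\underline x,0]}|f|$, or with $L:=-\inf f$ if this is finite. Every pulse has $M\le M_o$. So Lemma \ref{lem2}(b) gives the bound on $y$, and bounds every displacement by $\Delta:=5Te^{5LT}M_o$.

It follows that $|x_1-x_o|\le\Delta$. By \eqref{turn}, $\dist(x_2,I(x_o))\le3\Delta$, and $|x_i|\le2\Delta$ for $i\ge3$. Since $x$ is monotone between consecutive points of the sequence $x_o,x_1,x_2,\dots$, it stays within $3\Delta$ of $I(x_o)$.

\medskip
\noindent\underline{\textit{Proof of item (iii):}} After each jump, $\tau=y=0$ and $\rho>0$. Thus Lemma \ref{lem2}(a) applies to every pulse, which gives completeness and the lengths of the flow intervals. Together with item (ii), it also bounds $\tau$, and hence $u$, uniformly for $|(x_o,y_o)|\le R$.

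The sets $C$ and $D$ are closed and $\mathcal F$ is continuous. The map $G$ is locally bounded, has nonempty values, and has a closed graph. These are the hybrid basic conditions, which imply well-posedness \cite[Theorem 6.30]{GST}.

\medskip
\noindent\underline{\textit{Proof of item (i):}} The constants below depend only on $f,T,k,\delta,R$. Note that $2^{-i}\delta\le\rho_i\le2^{1-i}\delta$. By Lemma \ref{lem2}(b), $h_i$ and the values of $|y|$ in the $i$th cycle are at most a constant times $\rho_i$. By Lemma \ref{lem3}(a), $|x|\le2\max\{h_{i-1},h_i\}$ in that cycle if $i\ge3$. So there is $K_1$ such that
\begin{equation}\label{geom}
|x|+|y|\le K_12^{-i}\qquad\text{throughout the $i$th cycle, for all } i\ge3 .
\end{equation}
Since $f$ is continuous and $f(0)=0$, there is $i^*\ge3$ such that $|f(x)|\le1/(100T)$ whenever $|x|\le K_12^{-i^*}$.

Let $i>i^*$. The second part of Lemma \ref{lem2}(c) applies to the cycles $i-1$ and $i$. Therefore
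\[
|x_i|\le2h_{i-1}\le2\,(0.72)\,(2\rho_i)\,T^3=2.88\,\rho_iT^3,
\]
whereas five pulses of the $i$th cycle cover a distance of at least $3\rho_iT^3$. A sixth pulse, if there is one, thus starts in $\{s_ix>0\}$ and ends the cycle. So the cycle lasts at most $6(2+\frac1{30})T<13T$, and $|u|\le2T\rho_i$ during it.

By item (ii) and Lemma \ref{lem3}(a), the number of pulses in the cycles $1,\dots,i^*$ is uniformly bounded. Each pulse lasts less than $5T$, so these cycles end before a fixed time $t^*$. At any $t\ge t^*$, the current index satisfies $i>i^*$ and $i\ge(t-t^*)/(13T)$. With \eqref{geom}, this gives
\[
|x|+|y|+|u|\le(K_1+4T\delta)\,2^{-(t-t^*)/(13T)}\qquad\forall\,t\ge t^* .
\]
The left-hand side is uniformly bounded on $[0,t^*]$, and $(\ln2)/13>1/20$. The claim follows.

\medskip
\noindent\underline{\textit{Proof of item (iv):}} Let $\bar u\in L^1(0,t_1)$, with $t_1>0$, be an input that the controller generates when it reads $\operatorname{sign}y\equiv-1$. If there is none, there is no solution from $y_o<0$ and we are done. Since Assumption \ref{ass2} fails, dominated convergence gives $N\ge1$ such that
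\[
\int_{-\infty}^0\frac{dx}{N+F(x)}<t_1 .
\]
Apply $\bar u$ from $x_o=0$ and $y_o=-N-\int_0^{t_1}|\bar u|$. By \eqref{lienard}, $v\le-N$, so $\dot x=y\le-N-F(x)<0$ as long as the solution exists in $[0,t_1]$. It is therefore a closed-loop solution, and $x$ escapes to $-\infty$ before $t_1$. \eop

\subsection*{Proof of Theorem \ref{thm2}}

In the coordinates $(x,v,\xi)$ the closed-loop vector field is $C^1$, so solutions are unique. From \eqref{err} and \eqref{smooth},
\begin{align}
\dot y&=-(1+q^2)q-\big[1+g+q^2+f(x)\big]y+r_1,\label{ydot}\\
\dot E&=-\big[1+g+q^2+f(x)-f(x)q\big]y^2+r_1y .\nonumber
\end{align}
For a constant $g^*$, let $V:=\frac12\big[E^2+(g-g^*)^2+|r|^2\big]$. Then
\[
\dot V=-E\Big(\big[1+g^*+q^2+f(x)-f(x)q\big]y^2-r_1y+|r|^2\Big).
\]
We use $q^2-fq\ge-f^2/4$ and $r_1y\le\frac12(y^2+|r|^2)$ to obtain
\begin{equation}\label{Vdot}
\dot V\le-\tfrac14E\,(y^2+|r|^2)\qquad\text{if}\quad |f(x)|\le m,\quad g^*\ge m+\tfrac14m^2-\tfrac14 .
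\end{equation}

\noindent\underline{\textit{Proof of item (i):}} Let $|(x_o,y_o,\xi_o)|\le R$. By Lemma \ref{lem1}(a), $|x|\le R+\pi$ on the maximal interval of existence. Apply \eqref{Vdot} with $m:=\max_{|x|\le R+\pi}|f(x)|$ and $g^*:=m+m^2/4$. Then $V$ does not increase, so $(y,q,g,r)$, and hence $w$, are bounded in terms of $R$. In particular, solutions are complete.

Next, choose $\varepsilon_0>0$ such that $|f|\le1/5$ on $[-\varepsilon_0,\varepsilon_0]$. As long as $|x|\le\varepsilon_0$, \eqref{Vdot} holds with $g^*=0$. For this choice, $|\hat x|\le|q|\le(8V(0))^{1/4}$, and Lemma \ref{lem1}(a) gives
\[
|x|\le|x_o|+2\,(8V(0))^{1/4}.
\]
For small $R$ the right-hand side is less than $\varepsilon_0$, so this bound and $V\le V(0)$ hold for all $t$. Thus the supremum of $|(x,y,\xi)(t)|$, over $t\ge0$ and over the ball of radius $R$, is finite, nondecreasing in $R$, and tends to zero with $R$. It is therefore dominated by a class $\mathcal K$ function.

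\medskip
\noindent\underline{\textit{Proof of item (ii):}} The gain $g$ is bounded and nondecreasing, so it converges. We show first that $\zeta:=(y,q,r_1,r_2)\to0$. By \eqref{Vdot}, $E(y^2+|r|^2)$ is integrable. Its derivative is bounded, so it tends to zero. Hence $y=0$ and $q|r|=0$ on the $\omega$-limit set of the solution. This set is invariant, so \eqref{ydot} gives $r_1=(1+q^2)q$ on it. Multiplying by $q$ yields $q=0$, and so $r_1=0$. Invariance then gives $r_2=\dot r_1=0$. Thus $\zeta\to0$, and consequently $(u,w)\to0$.

Now, $|r(t)|=|r_o|\exp\big(-\int_0^tE\big)$ and $r_o\ne0$. Since $r\to0$,
\begin{equation}\label{Einf}
\int_0^\infty E\,dt=\infty .
\end{equation}
We deduce that $y$ is not square integrable. Along the solution,
\[
\dot\zeta=A\zeta+\phi(t),\qquad A\zeta:=(r_1-q,\ 0,\ r_2,\ -r_1),\qquad |\phi|\le c_1\big(|y|+|\zeta|^3\big),
\]
for some $c_1$. Let $e_1:=(1,0,0,0)^\top$. The pair $(A,e_1^\top)$ is observable, because the forms $e_1^\top A^n\zeta$, for $n=0,\dots,3$, are $y$, $r_1-q$, $r_2$, and $-r_1$. So there exist $\Lambda\in\mathbb R^4$ and $Q=Q^\top>0$ such that $(A-\Lambda e_1^\top)^\top Q+Q(A-\Lambda e_1^\top)=-\mathrm{Id}$. Since $\zeta\to0$, there are $c_2,c_3$ such that, for large $t$,
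\[
\frac{d}{dt}\zeta^\top Q\zeta\le-|\zeta|^2+c_2\big(|\zeta||y|+|\zeta|^4\big)\le-\tfrac12|\zeta|^2+c_3y^2\le-E+c_3y^2 .
\]
Integrating and using \eqref{Einf}, we get $\int_0^\infty y^2dt=\infty$. Lemma \ref{lem1}(b) gives $(x,\tilde x)\to0$.

\medskip
\noindent\underline{\textit{Proof of item (iii):}} Let $\Gamma:=1+\lim g\ge1$ and $\omega:=(y-r_1/\Gamma,\ q+r_2/\Gamma)/|r|$. By \eqref{err}, \eqref{ydot}, and item (ii),
\[
\dot\omega=\begin{bmatrix}-\Gamma&-1\\1&0\end{bmatrix}\omega+o(1)\,(1+|\omega|).
\]
The matrix is Hurwitz, so $\omega\to0$. Hence $\frac{d}{dt}|r|^{-2}=2E/|r|^2\to\Gamma^{-2}$, and $t|r|^2\to\Gamma^2$. Also, $r_1=|r|\cos(t-\varphi)$ for a constant $\varphi$. It follows that $\hat x=O(t^{-1/2})$ and $ty^2=\cos^2(t-\varphi)+o(1)$. Since $f(x)=(\mu+o(1))x$, the error equation in \eqref{err} becomes
\[
\dot{\tilde x}=-\alpha(t)(\tilde x+\hat x),\qquad t\,\alpha(t)=\mu\cos^2(t-\varphi)+o(1).
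\]
Fix $\nu'\in(\nu,\mu/2)$. There is $c_4$ such that $\int_\sigma^t\alpha\ge\nu'\ln(t/\sigma)-c_4$ for all $t\ge\sigma\ge1$. Moreover, $\alpha\hat x=O(t^{-1-\nu})$ because $\nu\le1/2$. By variation of constants, for some $c_5$,
\[
|\tilde x(t)|\le c_5\,t^{-\nu'}\Big(1+\int_1^t\sigma^{\nu'-1-\nu}d\sigma\Big)=O(t^{-\nu}).
\]
The claim follows, since $x=\tilde x+\hat x$ and $y=O(t^{-1/2})$. \eop

\section{A numerical example}

We evaluate the bounds for the braking model \eqref{abs}; the figures below follow from the theorems, and no simulation is reported. With $L=ad/c$, Theorem \ref{thm1}(ii) gives, on the whole half-plane,
\[
|z_1|\le e^{5LT}M_o,\qquad |z_2|\le\Big(|z_{2o}|+\frac dc\Big)\exp\big(15\,cTe^{5LT}M_o\big)-\frac dc ,
\]
where $M_o=|z_{1o}|+\frac12\delta T^2$. This is a bound of the form $\kappa(|z_o|+\delta)$, in which $\delta$ is chosen freely by the designer.

Take the dry-road values $a=375$, $c=24$, $d=12.5$ used in \cite{MPLA}, and let $T=10^{-3}$ and $\delta=2\cdot10^6$. Then $e^{5LT}<2.7$, so $|z_1|\le2.7\,(|z_{1o}|+1)$, and $|z|=O(e^{-50t})$ from every initial state. The same controller achieves the same rate for all other positive $a,c,d$. For the smooth controller, $\mu=ad>1$, so $|z|=O(t^{-1/2})$ whenever $r_o\neq0$ and $g_o\ge0$.

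\section{Discussion and Future Work}

For the class \eqref{plant}, the loss of observability at the target prevents asymptotic stability in the strict sense. It does not prevent global regulation, even without a model. The sign of the output suffices exactly when Assumption \ref{ass2} holds, and the full output always suffices, with a polynomial controller.

We have not treated additive measurement noise, sampling, or actuator dynamics. Also, both controllers let the excitation vanish, so they may react slowly to a late change of road. Keeping the amplitude above a positive level is the natural remedy, and the accuracy that results remains to be quantified. Another open question is whether the observer \eqref{obs} has a counterpart for plants with several unmeasured states.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem1}}\label{app1}

(a) If $|\tilde x|>\varepsilon$, then $x=\tilde x+\hat x$ has the sign of $\tilde x$, so $|\tilde x|$ does not increase, by \eqref{err}. Hence $\min\{\tilde x_o,-\varepsilon\}\le\tilde x\le\max\{\tilde x_o,\varepsilon\}$. Since $|x-\tilde x|\le\varepsilon$, we get $\min\{x_o,0\}-2\varepsilon\le x\le\max\{x_o,0\}+2\varepsilon$. The value $\varepsilon=\pi/2$ is always admissible.

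(b) Let $\varepsilon\in(0,\pi/4)$. For large $t$ we have $|\hat x|\le\varepsilon$, and so $|q|\le1$. At such times, if $|\tilde x|\ge2\varepsilon$, then $x$ has the sign of $\tilde x$ and $\varepsilon\le|x|\le|x_o|+\pi$. On that compact set, $|f|\ge m_\varepsilon$ for some $m_\varepsilon>0$. Therefore $\frac{d}{dt}|\tilde x|\le-\frac12m_\varepsilon y^2$ whenever $|\tilde x|\ge2\varepsilon$. Since $\int_0^\infty y^2dt=\infty$, $\tilde x$ enters $[-2\varepsilon,2\varepsilon]$ and remains there. As $\varepsilon$ is arbitrary, $\tilde x\to0$, and so $x\to0$. \eop

\subsection{Proof of Lemma \ref{lem2}}

Let $\eta:=sy$. From \eqref{plant} and \eqref{lienard},
\begin{equation}\label{eta}
\dot\eta=-f(x)\eta+su,\qquad \eta(t)=|y_a|+P(t)-s\big[F(x(t))-F(x_a)\big].
\end{equation}

(a) Since $\eta(0)\ge0$ and $su>0$ on $[0,T)$, variation of constants gives $\eta>0$ on $(0,T]$, as long as the solution exists. Let $(0,\theta)$, with $\theta\le T_*<5T$, be the largest interval on which the solution to the flow equations exists and $\eta>0$. On this interval, \eqref{P} and \eqref{eta} give the following.
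\begin{itemize}
\item If $s=1$, then $0<\dot x\le M+F(x_a)$, and $\psi(x)$ does not increase.
\item If $s=-1$, then $0<-\dot x\le M+F(x)$, so $\frac{d}{dt}\psi(x)\le1+M$ almost everywhere.
\end{itemize}
This proves the bound on $\psi$. In both cases $x$ is bounded, by Assumption \ref{ass2} in the second one. Furthermore,
\[
0<\eta\le M-k(\tau-t)+|F(x)-F(x_a)| .
\]
So $\eta$ is bounded and the bound on $\tau$ holds. Hence $\theta<T_*$ and the solution to the flow equations extends beyond $\theta$. By maximality, $\eta(\theta)=0$, which implies $\theta>T$. On $[0,\theta)$ the state is in $C\setminus D$. At $\theta$ it is in $D$, and it cannot flow further within $C$ because $\dot\eta(\theta)=su(\theta)<0$.

(b) On $[0,\theta]$ we have $\dot\eta\le L\eta+\rho\max\{0,T-t\}$, so $\eta(t)\le e^{Lt}M$. Both bounds follow from $\theta<5T$.

(c) On $[0,T]$, variation of constants gives $\eta\ge e^{-mT}\rho\,p$. Since $\int_0^Tp=T^3/3$, the first bound follows.

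Let $mT\le1/100$. On $[0,\min\{\theta,3T\}]$, the proof of (b) gives $\eta\le\frac12e^{3mT}\rho T^2$. Therefore, on that interval,
\[
|\eta(t)-\rho\,p(t)|=\Big|\int_0^tf(x)\eta\Big|\le\tfrac32\,mTe^{3mT}\rho T^2\le\frac{\rho T^2}{60}.
\]
Since $p(3T)=-\frac32T^2$ and $\eta\ge0$, we must have $\theta<3T$. Then $\eta(\theta)=0$ gives $|p(\theta)|\le T^2/60$. As $\theta>T$, this implies $|\theta-2T|\le T/30$. Finally, $\int_0^{2T}p=\frac23T^3$, and $|p|\le|p(\theta)|$ between $\theta$ and $2T$. Hence
\[
\big|h-\tfrac23\rho T^3\big|\le\Big(\theta+\frac T{30}\Big)\frac{\rho T^2}{60}\le0.035\,\rho T^3,
\]
which yields the bounds on $h$. \eop

\subsection{Proof of Lemma \ref{lem3}}

(a) All pulses of the $i$th cycle go from rest to rest and strictly increase $s_ix$. A pulse that ends in $\{s_ix\le0\}$ strictly decreases $F$, so by \eqref{test} it is repeated. Such a pulse stays in $I(x_i)$, so by Lemma \ref{lem2}(c) there are at most $3e^{mT}|x_i|/(\rho_iT^3)$ of them. A pulse that starts in $\{s_ix\ge0\}$ strictly increases $F$, so by \eqref{test} it ends the cycle.

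Consequently, the cycle ends in $\{s_ix>0\}$, and at most two of its pulses end in that set. The first of these starts at $x_i$ or in $\{s_ix\le0\}$. This gives the count and \eqref{turn}. The last assertion follows from $s_{i+1}=-s_i$.

(b) The function $\psi(x)$ increases only during pulses with $s=-1$ that end in $\{x<0\}$. By Lemma \ref{lem2}(a), each of them adds at most $5T(1+M_o)$. By the above, each cycle contains at most two such pulses. So the initialization step and the first cycle together contain at most three. Every later cycle with $s_i=-1$ starts from $x_i>0$, where $\psi=0$. The bound follows. \eop

\subsection{Proof of Proposition \ref{prop:sat}}

Consider a pulse from rest with $0<\rho\le\delta$. On $[0,3T]$ the input is that of \eqref{pulse}, because $2\rho T\le U$. We have $su<0$ after $T$, and $su\le-\min\{k,U\}$ after $4T$. While $\eta=sy$ is positive, $\dot\eta\le L\eta+su$, which excludes finite escape. If $\eta$ remained positive on $(0,5T)$, we would get
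\[
0\le e^{-5LT}\eta(5T)\le\tfrac12\delta T^2-Te^{-5LT}\min\{k,U\}<0 .
\]
So the pulse ends at a time in $(T,5T)$. The proofs of \eqref{test}, Lemma \ref{lem2}(b)--(c), and Lemma \ref{lem3}(a) use no other property of the pulses. Hence the proof of Theorem \ref{thm1}(i) applies from the first time at which $y=0$, when a jump is forced.

It remains to show that this time is finite. Until then, $u=-s_oU$. Suppose that the corresponding output $\bar y$ never vanishes. Since $\frac{d}{dt}|\bar y|\le L|\bar y|-U$, the solution is complete and $|\bar y|\ge U/L$ for all $t$. The distance travelled, $\ell$, then ranges over $[0,\infty)$, and
\[
\frac{d|\bar y|}{d\ell}=-f(x_o+s_o\ell)-\frac U{|\bar y|}.
\]
Consider any other input with $|u|\le U$, from the same initial state. As long as $y\neq0$, we have $d|y|/d\ell\ge-f(x_o+s_o\ell)-U/|y|$. At equal $\ell$, the difference $e:=|\bar y|-|y|$ thus satisfies $de/d\ell\le Ue/(|y||\bar y|)$ and $e(0)=0$. So $e\le0$, and $|y|\ge U/L$ at all times. No admissible input steers this initial state to the origin, contrary to the hypothesis. \eop

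\subsection{Proof of Proposition \ref{prop:noexp}}

We use the Lyapunov--Perron method. Let $\Phi$ be the closed-loop vector field and $Z(t)$ the given solution. Its limit $Z_0:=(0,0,\xi^*)$ is an equilibrium. Since $x$ enters $\Phi$ only through $f(x)y$, every $Z_\varepsilon:=(\varepsilon,0,\xi^*)$ is also an equilibrium. Let $B:=\Phi'(Z_0)$ and $N_\varepsilon(\zeta):=\Phi(Z_\varepsilon+\zeta)-B\zeta$, so that $N_\varepsilon(0)=0$.

Choose $\lambda>0$ smaller than the rate of convergence of $Z$, and such that $B+\lambda\,\mathrm{Id}$ has no eigenvalue on the imaginary axis. Let $\Pi_-$ and $\Pi_+$ be the stable and unstable spectral projections of this matrix. On the Banach space of continuous functions with finite norm $\|n\|:=\sup_{t\ge0}e^{\lambda t}|n(t)|$, the operator
\[
(Sn)(t):=\int_0^te^{B(t-\sigma)}\Pi_-n(\sigma)\,d\sigma-\int_t^\infty e^{B(t-\sigma)}\Pi_+n(\sigma)\,d\sigma
\]
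is bounded, and $\omega=Sn$ solves $\dot\omega=B\omega+n$. As $\Phi$ is $C^1$, there is $b>0$ such that, for $|\varepsilon|\le b$, the map $N_\varepsilon$ has Lipschitz constant at most $1/(2\|S\|)$ on $\{|\zeta|\le b\}$. Choose $t_1$ so large that $\zeta_0:=Z(t_1+\cdot)-Z_0$ satisfies $\|\zeta_0\|\le b/2$.

The map $\omega\mapsto S\big[N_\varepsilon(\zeta_0+\omega)-N_0(\zeta_0)\big]$ has Lipschitz constant at most $1/2$ on $\{\|\omega\|\le b/2\}$. Its value at $\omega=0$ has norm at most
\[
\|S\|\,\|\zeta_0\|\sup_{|\zeta|\le b}\big|\Phi'(Z_\varepsilon+\zeta)-\Phi'(Z_0+\zeta)\big|,
\]
which tends to zero with $\varepsilon$. So, for small $\varepsilon$, it has a fixed point $\omega_\varepsilon$, and $\|\omega_\varepsilon\|\to0$ as $\varepsilon\to0$. Then $Z_\varepsilon+\zeta_0+\omega_\varepsilon$ is a closed-loop solution along which $x\to\varepsilon$, and its initial value tends to $Z(t_1)$ as $\varepsilon\to0$. Following the flow backwards for a time $t_1$ gives the required initial conditions. \eop

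\end{document}
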